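# The Price of Anytime Adversarial Constraints in Online Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe reinforcement learning (RL) with anytime adversarial constraints, each episode brings a new cost function, revealed only after the agent acts, and violations do not cancel. Regret and violation of order $\tilde O(\sqrt K)$ over $K$ episodes are known for tabular and linear models. We determine what such constraints cost in a general environment. Our algorithm is a black-box reduction to any $\sqrt K$-regret learner for unconstrained RL with a fixed reward that also forecasts its own outcomes. Forecasts are automatic for finite model classes and rarely switching learners. For the usual signed regret, the reduction achieves $\tilde O(\sqrt K)$ regret and strong violation without Slater's condition, up to a polynomial in the number of cost features. If reward shortfalls cannot cancel either, the optimal rate is $\tilde\Theta(K^{3/5})$, although stochastic constraints still allow $\tilde O(\sqrt K)$. With Slater margin $\rho$, the optimal rate is $\tilde\Theta(\min\{K^{3/5},\sqrt{K/\rho}\})$. The lower bounds hold for every algorithm on one fixed class of problems.

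## 1 Introduction

Safety requirements often change while an agent is learning. Zhu et al. (2025) model this by constrained Markov decision processes (CMDPs) with *anytime adversarial constraints*. Rewards and transitions are stochastic, the cost function is chosen afresh in each episode, and the benchmark is the best policy that is safe in every episode. They give $\tilde O(\sqrt K)$ bounds on regret and strong violation for tabular CMDPs without Slater's condition. They also ask which assumptions are needed, and name partial observability as an open direction.

Their method and its linear counterpart (Yu et al., 2026) pass a changing Lagrangian to a primal learner designed for the model at hand. That learner must withstand adversarial rewards, whereas for most richer models we only know how to learn a fixed reward. It is therefore unclear whether the $\sqrt K$ rate is a property of anytime constraints or of these two models.

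A second issue is cancellation. Strong violation adds up positive parts, but the regret in these works is a signed sum. Suppose the safe set shrinks over time. The agent may earn $1/2$ more than the benchmark in the first $K/2$ episodes and $1/2$ less in the rest. Its regret is zero, while its *strong regret*, the sum of positive parts, is $K/4$. Under stochastic constraints, $\tilde O(\sqrt K)$ strong regret is attainable (Efroni et al., 2020; Zhou, 2026).

We study two questions. **RQ1:** Is the ability to learn a fixed reward enough to handle anytime adversarial constraints? **RQ2:** When is the adversary a real bottleneck, and how large is its price?

| Result | Environment | Constraints | Regret | Slater | Rate |
|---|---|---|---|---|---|
| Zhu et al. (2025) | tabular | adversarial | signed | no | $\tilde O(\sqrt K)$ |
| Yu et al. (2026) | linear | adversarial | signed | no | $\tilde O(\sqrt K)$ |
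| Zhou (2026) | linear | stochastic | strong | no | $\tilde O(\sqrt K)$ |
| **Theorem 5.1** | general | adversarial | signed | no | $\tilde O(\sqrt K)$ |
| **Theorems 5.2, 5.3** | general | adversarial | strong | no | $\tilde\Theta(K^{3/5})$ |
| **Theorems 5.2, 5.3** | general | adversarial | strong | margin $\rho$ | $\tilde\Theta(\min\{K^{3/5},\sqrt{K/\rho}\})$ |

*Table 1. Rates for the larger of regret and strong violation, with dimensions suppressed. "General" means any environment satisfying Assumption 3.1. Tightness refers to the worst such class.*

Our contributions are the following.

- **For signed regret, the adversary does not change the rate.** We obtain $\tilde O(\sqrt K)$ regret and strong violation from an unconstrained learner, against an adaptive adversary with convex constraints. This covers every finite model class with $\sqrt K$ unconstrained regret, as well as weakly revealing partially observable MDPs (POMDPs).
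- **For strong regret, it does.** Without Slater's condition, the optimal trade-off is
$$\text{(strong regret)}\times\text{(strong violation)}^4=\tilde\Theta(K^3),$$
for strong regret between $\sqrt K$ and $K$. In particular, $\tilde O(\sqrt K)$ violation can force nearly linear strong regret.
- **The bottleneck needs three things at once.** They are an adversary, no cancellation in the regret, and a vanishing Slater margin. Removing any one of them restores $\tilde O(\sqrt K)$.

## 2 More Related Work

**Strong criteria.** For stochastic constraints, strong regret and violation were studied in tabular CMDPs by Efroni et al. (2020), Müller et al. (2024) and Stradi et al. (2024). Peng et al. (2026) and Zhou (2026) treat linear CMDPs. The adversarial results in Table 1 build on the Lyapunov method of Sinha and Vaze (2024). On their own models they have better dimension dependence than ours, and Yu et al. (2026) also allow adversarial rewards. The impossibility theorem of Mannor et al. (2009) concerns benchmarks that are safe only on average. Our lower bound uses a benchmark that is always safe.

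**Reductions.** Miryoosefi et al. (2019), Zahavy et al. (2021) and Miryoosefi and Jin (2022) reduce RL with fixed convex constraints or objectives to standard or reward-free RL. Their guarantees concern an averaged policy, and the policies executed during learning may be unsafe. Sarkar and Sinha (2026) and Pandit et al. (2026) reduce constrained contextual bandits to regression.

**Borrowed ideas.** Writing a point as a mixture of oracle answers by the ellipsoid method goes back to Grötschel et al. (1988). Hazan et al. (2018) use a separate-or-decompose routine in online learning, and Gladin et al. (2023) apply cutting planes to the dual of a CMDP. The added difficulty here is that oracle calls are real episodes, which must themselves be nearly safe. Our forecasts are online estimation oracles in the sense of Foster et al. (2021). Our first schedule resembles coin betting (Orabona and Pál, 2016), and tightening constraints under Slater's condition is standard (Mahdavi et al., 2012).

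## 3 Preliminaries

**Notation.** Let $[x]^+=\max\{x,0\}$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^D$, where $D\ge2$. Fix $K\ge2$ and $\delta\in(0,1)$, and put $\iota=\ln(3K/\delta)$. The symbol $\tilde O$ hides logarithmic factors.

**Environment.** Executing a policy $\pi\in\Pi$ for one episode produces a trajectory whose unknown law depends only on $\pi$. A known map sends the trajectory to a feature vector $X\in\mathbb B$. Write $q^\pi=\mathbb E_\pi X$. We allow finite mixtures of policies, with the component drawn at the start of the episode. Thus $\mathcal Q=\{q^\pi:\pi\in\Pi\}$ is convex.

The reward value of $\pi$ is $r(q^\pi)$, where $r:\mathbb R^D\to\mathbb R$ is known, concave and 1-Lipschitz, with $r(0)=0$. In episode $k$ the agent executes $\pi_k$, and we write $q_k=q^{\pi_k}$. The adversary, who sees the whole history, then reveals a convex 1-Lipschitz function $d_k:\mathbb R^D\to\mathbb R$. Several constraints are combined by taking their maximum.

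Call $q\in\mathcal Q$ *feasible* if $d_k(q)\le0$ for all $k$. We assume that a feasible point exists, and let $V^*\in[-1,1]$ be the supremum of $r$ over feasible points. Define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-r(q_k)\big),\qquad \mathrm{Regret}^+(K)=\sum_{k=1}^K\big[V^*-r(q_k)\big]^+,$$
$$\mathrm{Violation}(K)=\sum_{k=1}^K[d_k(q_k)]^+.$$
The constraints have *Slater margin* $\rho\in[0,1]$ if some $q^\circ\in\mathcal Q$ satisfies $d_k(q^\circ)\le-\rho$ for all $k$. Margin $0$ is no additional assumption.

Up to scaling, this includes both settings of Zhu et al. (2025). Let $X$ list the observed return and the indicators of the visited triples $(s,a,h)$. Then $q^\pi$ consists of the reward value and the occupancy measure, and adversarial costs are linear functions of $q^\pi$. An unknown stochastic cost is one more coordinate of $X$, with a constraint $d_k\equiv d$ that does not depend on $k$.

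Let $\mathrm{opt}(w)=\sup_{q\in\mathcal Q}\langle w,q\rangle$. We make one assumption on the environment.

**Assumption 3.1 (Base learner).** For every $w\in\mathbb B$ we have an algorithm $\mathsf{Base}(w)$. At step $t$ it outputs a policy $\hat\pi_t$ and a forecast $y_t\in\mathbb B$, and then receives one trajectory of $\hat\pi_t$. For a known $C\ge1$, with probability at least $1-\delta/K$, all $n\le K$ satisfy
$$\sum_{t\le n}\big(\mathrm{opt}(w)-\langle w,q^{\hat\pi_t}\rangle\big)\le\sqrt{Cn},\qquad \sum_{t\le n}\|y_t-q^{\hat\pi_t}\|^2\le C.\tag{1}$$

The first inequality is ordinary regret for the fixed reward $\langle w,X\rangle$. The second can often be added to an existing algorithm.

**Lemma 3.2.** A learner can be equipped with forecasts whose total squared error is, with probability at least $1-\delta/(2K)$:

(a) $O(N\iota^2)$, if it uses at most $N$ distinct policies;

(b) $O(\ln|\mathcal F|+\iota)$, if a known finite set $\mathcal F$ of maps $\Pi\to\mathbb B$ contains some $f$ with $\sup_\pi\|f(\pi)-q^\pi\|\le1/K$.

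## 4 Main Algorithm

The algorithm has three layers. A schedule chooses reward levels. A level test chooses target vectors at the given level. A tracker executes policies whose mean features stay near the target. We use the constants
$$L=\lceil8D(D+1)\ln(3K)\rceil+1,\qquad G=18D^2\sqrt C,\qquad \Lambda=30L^2G^2\iota^2=\tilde O(CD^8),$$
and the classical shallow cut, which is verified in Appendix D.

**Fact 4.1.** Let $E=c+P\mathbb B$ be an ellipsoid and $v\ne0$. The set $\{x\in E:\langle v,x-c\rangle\le\|P^\top v\|/(2D)\}$ lies in an explicit ellipsoid $\mathrm{Cut}(E,v)$ of volume at most $e^{-1/(8D+8)}\mathrm{vol}(E)$.

### 4.1 Tracking a Target

The base learner may request a policy whose mean is far from the target $z$. We execute it inside a mixture, together with stored policies that offset its deviation. If offsetting is expensive for too long, then the requested policies point in a direction that the store lacks, and we add them to it.

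The store consists of *bundles* $(\sigma_j,v_j,b_j)$. Here $\sigma_j$ is a finite measure on policies, $v_j$ estimates its total deviation from $z$, and $b_j$ bounds the error of this estimate. Write $[\pi]$ for the unit mass at $\pi$.

**Algorithm 1: $\mathsf{Track}(z)$, for $\|z\|\le2$.** Start with $E=\mathbb B$ and no bundles. Repeat the following *phase*.

While the center $c$ of $E$ is outside $\mathbb B$, replace $E$ by $\mathrm{Cut}(E,c)$. Write $E=c+P\mathbb B$ and start a fresh copy of $\mathsf{Base}(c)$. Then perform *steps* $t=1,2,\dots$ as follows.

1. Obtain $(\hat\pi_t,y_t)$, set $u_t=y_t-z$, and find a minimizer $\lambda$ in
$$\kappa_t=\min_{\lambda\ge0}\Big\{\Big\|u_t+\sum_j\lambda_jv_j\Big\|+\sum_j\lambda_jb_j\Big\}.\tag{2}$$
2. Form the measures
$$\nu_t=[\hat\pi_t]+\sum_j\lambda_j\sigma_j,\qquad \tilde\nu_t=\nu_t+\frac{\kappa_t}{G\sqrt t}\sum_{s<t}\nu_s.$$
Let $m_t$ be the mass of $\tilde\nu_t$. Execute the mixture $\tilde\nu_t/m_t$ in successive episodes until its leading term $[\hat\pi_t]$, of probability $1/m_t$, is drawn. Give only that trajectory to the base learner.
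3. If $\sum_{s\le t}[-\langle c,u_s\rangle]^+>3\sqrt{Ct}$, stop and **return** $c$.
4. If $\sum_{s\le t}\|P^\top u_s\|\ge16D^2\sqrt{Ct}$, choose $p$ among the columns of $P$ and their negatives to maximize $\sum_{s\le t}[\langle p,u_s\rangle]^+$. With $T=\{s\le t:\langle p,u_s\rangle>0\}$, store the bundle
$$\sigma=\sum_{s\in T}[\hat\pi_s],\qquad v=\sum_{s\in T}u_s,\qquad b=\sqrt{Ct}.$$
Replace $E$ by $\mathrm{Cut}(E,v)$ and end the phase.

The second term of $\tilde\nu_t$ spreads a large deviation over many episodes. This lets us bound the *squared* tracking error, which we need for strong regret.

### 4.2 Testing a Reward Level

The next routine tries to earn reward $\theta$ with safety margin $\tau\in[0,1]$ for $\ell$ episodes.

**Algorithm 2: $\mathsf{Try}(\theta,\tau,\ell)$.** Start with $F=2\mathbb B$. Repeat the following $L$ times. Let $z$ be the center of $F$, find $v$ by the first applicable rule, and replace $F$ by $\mathrm{Cut}(F,v)$.

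1. If $\|z\|>2$, take $v=z$.
2. If $r(z)<\theta-1/K$, take a subgradient $v$ of $-r$ at $z$.
3. Otherwise run $\mathsf{Track}(z)$. If some episode reveals $d_k(z)>-\tau+1/K$, interrupt the tracker and take a subgradient $v$ of $d_k$ at $z$. If the tracker returns $c$ first, take $v=c$.

The call ends and *survives* as soon as it has used $\ell$ episodes. It ends and is *refuted* if, before that, it completes $L$ cuts or meets $v=0$.

### 4.3 Scheduling the Levels

Each call starts learning from scratch, so a schedule should make few calls. Both schedules halt after episode $K$.

**Schedule I (signed regret).** Start with $U=1$ and $\Phi=1$. With $n$ the number of episodes played so far, repeatedly call
$$\mathsf{Try}(\theta,0,n+1),\qquad \theta=U-\frac{\Phi}{2(n+1)}.$$
If the call survives, set $\Phi\leftarrow\Phi/2$. If it is refuted, set $U\leftarrow\theta$ and $\Phi\leftarrow3\Phi/2$.

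Here $U$ is an upper bound on $V^*$, and $\Phi$ is the reward surplus accumulated relative to $U$. Each call stakes half of this surplus.

**Schedule II (strong regret).** The inputs are a budget $B\in[1,K]$ and a valid Slater margin $\rho\ge0$. The procedure $\mathsf{Descend}(\theta,\epsilon)$ first calls
$$\mathsf{Try}\big(\theta-2\epsilon,\ \rho\epsilon,\ \lceil B/\epsilon\rceil\big).$$
If this call is refuted, the procedure returns. Otherwise it runs $\mathsf{Descend}(\theta+\epsilon/2,\epsilon/2)$, then $\mathsf{Descend}(\theta,\epsilon/2)$, and returns. The schedule runs $\mathsf{Descend}(\theta,1)$ for $\theta=0,-1,-2,\dots$ in turn.

Apart from the base learner, the computation consists of ellipsoid updates and the convex programs (2), each with fewer than $L$ variables.

## 5 Main Result

**Theorem 5.1 (Signed regret).** Under Assumption 3.1, with probability at least $1-2\delta$, Schedule I achieves
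$$\mathrm{Regret}(K),\ \mathrm{Violation}(K)\ \le\ \tilde O\big(D^4\sqrt{CK}\big).$$

**Theorem 5.2 (Strong regret).** Under Assumption 3.1, with probability at least $1-2\delta$, Schedule II achieves
$$\mathrm{Regret}^+(K)\le\tilde O\Big(B+\frac{\Lambda K}{B}\Big),\qquad \mathrm{Violation}(K)\le\tilde O\Big(\min\Big\{\frac{\sqrt\Lambda\,K^{3/4}}{B^{1/4}},\ \frac{\Lambda K}{\rho B}\Big\}\Big),$$
where $1/0=\infty$. For $B=\min\{K^{3/5},\sqrt{K/\rho}\}$, both are $\tilde O(\Lambda B)$.

**Theorem 5.3 (Lower bound).** There are an absolute constant $c_0>0$ and a class $\mathcal H$ of one-step environments, independent of $K$, with the following properties. It has $D=6$, a linear reward, and a single base learner that satisfies Assumption 3.1 on all of $\mathcal H$ with $C=O(\iota^2)$.

Let $\rho\in[0,1/5]$. Suppose an algorithm has $\mathbb E\,\mathrm{Regret}^+(K)\le B$ and $\mathbb E\,\mathrm{Violation}(K)\le\Gamma$ for every member of $\mathcal H$ and every oblivious sequence of affine constraints with Slater margin $\rho$. Then
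$$\max\{B,\Gamma\}\ge c_0\min\{K^{3/5},\sqrt{K/\rho}\}.$$
If moreover $\sqrt K\le B\le c_0\min\{K,\sqrt K/\rho\}$, then
$$\Gamma\ge c_0\min\Big\{\frac{K^{3/4}}{B^{1/4}},\ \frac K{\rho B}\Big\}.$$

On $\mathcal H$ the quantity $\Lambda$ is polylogarithmic. Taking $\delta=1/K$, Theorems 5.2 and 5.3 therefore match up to logarithms. The lower bound applies to all algorithms, including those that are not reductions. The next statement shows that the adversary is responsible for it.

**Proposition 5.4.** Under Assumption 3.1, if $d_k\equiv d$, a variant of Schedule I has $\mathrm{Regret}^+(K),\mathrm{Violation}(K)\le\tilde O(D^4\sqrt{CK})$ with probability at least $1-3\delta$.

**Corollary 5.5.** With probability at least $1-2\delta$, the following bounds on regret and strong violation hold under anytime adversarial constraints.

(a) Let $\mathcal M$ be any finite class of environments. Suppose that for each $w\in\mathbb B$ some algorithm has unconstrained regret at most $\sqrt{C_0n}$ for all $n\le K$, with probability $1-\delta/(2K)$, on every member. Then the bound is $\tilde O\big(D^4\sqrt{(1+C_0+\ln|\mathcal M|)K}\big)$.

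(b) Consider POMDPs with $S$ states, $A$ actions, $O\ge S$ observations and horizon $H$, whose emission matrices have $S$-th singular value at least $\alpha$. Let $X=H^{-1/2}(\mathbb 1\{o_h=o\})_{h,o}$. Then the bound is $\mathrm{poly}(S,A,O,H,1/\alpha,\iota)\sqrt K$.

**Remark 5.6.** The class $\mathcal H$ has infinitely many actions, but each fixed problem on it needs only a few. The adversary makes the agent learn about $K^{1/5}$ unrelated groups of actions. There is thus no conflict with tabular $\sqrt K$ bounds, which pay for all actions at the outset.

### 5.1 Sketch of the Theoretical Analysis

The **good event** is that every copy of the base learner satisfies (1), and every step of Algorithm 1 lasts at most $m_t\iota$ episodes.

**Lemma 5.7.** The good event has probability at least $1-2\delta$.

**Lemma 5.8 (Tracking).** On the good event, every run of $\mathsf{Track}(z)$, whenever it is interrupted, satisfies
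$$\sum_k\|q_k-z\|^2\le9LG^2\iota^2,$$
where the sum is over its episodes. If it returns $c$, then $c\in\mathbb B$ and $\langle c,z\rangle>\mathrm{opt}(c)+1/K$.

The error bound holds even when $z\notin\mathcal Q$. An unreachable target is detected before it becomes expensive.

**Lemma 5.9 (Level test).** On the good event, every call $\mathsf{Try}(\theta,\tau,\ell)$ has the following properties.

(a) If it is refuted, no $q\in\mathcal Q$ has both $r(q)\ge\theta$ and $d_k(q)\le-\tau$ for all $k$.

(b) There are numbers $\zeta_k\ge0$, one for each of its episodes, such that
$$r(q_k)\ge\theta-\zeta_k,\qquad d_k(q_k)\le\zeta_k-\tau,\qquad \sum_k\zeta_k^2\le\Lambda.$$

These lemmas are proved in Appendices A and B. By Cauchy–Schwarz, a schedule that makes $J$ calls has
$$\sum_{k\le K}\zeta_k\le\sqrt{J\Lambda K}.\tag{3}$$
It remains to count the calls and compare their levels with $V^*$.

### 5.2 Proof of the Upper Bounds

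We work on the good event.

**Proof of Theorem 5.1.** Lemma 5.9(a) gives $U\ge V^*\ge-1$ throughout. Let $\theta_k$ be the level used in episode $k$. We claim that between calls
$$\Phi=(2-U)+\sum_{k\le n}(\theta_k-U).\tag{4}$$
This holds initially. A surviving call adds $n+1$ terms, each equal to $-\Phi/(2(n+1))$. A refuted call raises each of the $n+1$ existing terms by $\Phi/(2(n+1))$ and adds only zero terms. Both changes agree with the updates of $\Phi$, so (4) holds.

Each survival doubles $n+1$, so at most $\log_2(K+1)$ calls survive. Since $\theta_k\le1$, (4) gives $\Phi\le2K+3$. The number $f$ of refutations therefore satisfies $(3/2)^f\le(K+1)(2K+3)$. Hence $J=O(\log K)$.

The right side of (4) stays positive, also during an unfinished last call. Thus
$$\sum_{k\le K}(V^*-\theta_k)\le\sum_{k\le K}(U-\theta_k)\le2-U\le3.$$
By Lemma 5.9(b) and (3), regret is at most $3+\sqrt{J\Lambda K}$ and violation is at most $\sqrt{J\Lambda K}$. ∎

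**Proof of Theorem 5.2.** *Invariant.* If $q$ is feasible and $r(q)\ge\theta$, then $(1-\epsilon)q+\epsilon q^\circ$ has reward at least $\theta-2\epsilon$ and all costs at most $-\rho\epsilon$. By Lemma 5.9(a), refutation of the call made by $\mathsf{Descend}(\theta,\epsilon)$ implies $V^*\le\theta$.

Induction along the recursion now shows that $V^*\le\theta+\epsilon$ when $\mathsf{Descend}(\theta,\epsilon)$ starts, and $V^*\le\theta$ when it returns. In particular, $\mathsf{Descend}(-2,1)$ never returns.

*Number of calls.* Let $J_\epsilon$ count the calls at scale $\epsilon$. Their values of $\theta$ are distinct multiples of $\epsilon$ in $[-2,1)$. For $\epsilon<1$, each has a parent that used at least $B/(2\epsilon)$ episodes, and a parent has two children. So only scales $\epsilon\ge B/(2K)$ occur, and
$$J_\epsilon\le\min\{3/\epsilon,\ 4K\epsilon/B\}.\tag{5}$$
This also holds for $\epsilon=1$. There are $O(\log K)$ scales, and summing two geometric series gives $J=O(\sqrt{K/B})$.

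*Violation.* The first bound follows from (3). For the second, we use
$$[\zeta-x]^+\le\zeta^2/(4x)\qquad(x>0).\tag{6}$$
A call at scale $\epsilon$ contributes at most $\Lambda/(4\rho\epsilon)$. By (5), each scale contributes at most $\Lambda K/(\rho B)$.

*Strong regret.* Fix a scale $\epsilon$. For a call at this scale put $x=\theta-V^*$, so that $x\ge-\epsilon$. Each of its episodes has strong regret at most $[\zeta_k+2\epsilon-x]^+$.

At most four calls have $x<3\epsilon$. Each of them contributes at most
$$3\epsilon\lceil B/\epsilon\rceil+\sqrt{\Lambda K}\le6B+\sqrt{\Lambda K}.$$
Among the other calls, the $j$-th lowest has $x-2\epsilon\ge j\epsilon$. By (6), it contributes at most $\Lambda/(4j\epsilon)\le\Lambda K/(2jB)$.

Sum over $j\le3/\epsilon\le6K$ and over the scales, and use $\sqrt{\Lambda K}\le B+\Lambda K/B$. The total is $O((B+\Lambda K/B)\log^2K)$. The last claim of the theorem follows by substitution, since that choice has $B\ge\sqrt K$. ∎

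### 5.3 Proof of the Lower Bound

The adversary moves the optimal action through $M$ regions. Any region might be the last, so strong regret forces the agent to follow. In each region the agent must learn again which of two modes is safe. A space-filling curve keeps the regions well separated while allowing the later optima to satisfy all earlier constraints.

**The class.** Let $\gamma:[0,1]\to[0,1]^2$ be Hilbert's curve. It is onto, and (Appendix D)
$$\|\gamma(t)-\gamma(t')\|^2\le20|t-t'|.\tag{7}$$
The actions are the pairs $(t,a)\in[0,1]\times\{\pm1\}$ and a fallback action $\circ$. An environment in $\mathcal H$ is specified by $\eta\in[0,1/4]$ and a measurable map $s:[0,1]\to\{\pm1\}$. The agent observes $X=Y/3\in\mathbb B$, where
$$Y=\big(-t,\ \gamma(t),\ \|\gamma(t)\|^2,\ \xi,\ 0\big)\ \text{ for }(t,a),\qquad Y=(-2,0,0,1,0,1)\ \text{ for }\circ.$$
Here $\xi\in\{\pm1\}$ has mean $0$ if $a=s(t)$, and mean $\eta$ otherwise. We call these plays *good* and *bad*, respectively. The reward is $r(x)=x_1$.

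For any $w$, the value of $(t,a)$ is $\psi_w(t)+w_5\eta\mathbb 1\{a\ne s(t)\}/3$, where $\psi_w$ is known and continuous. If $t_w$ maximizes $\psi_w$, then one of $(t_w,1)$, $(t_w,-1)$ and $\circ$ is optimal. The upper confidence bound algorithm on these three actions has regret $O(\sqrt{n\iota})$ for all $n\le K$, with probability at least $1-\delta/(2K)$. Lemma 3.2(a) then gives Assumption 3.1 with $C=O(\iota^2)$.

**The instances.** Let $M\le K$ be a perfect square. Put $n=\lfloor K/M\rfloor$ and $\eta=1/(4\sqrt n)$, and note that $Mn\ge K/2$. Partition $[0,1]^2$ into $M$ equal squares. Choose a preimage of each center, and number the squares so that their centers are $p_i=\gamma(t_i)$ with $t_1<\dots<t_M$.

*Region* $i$ consists of the actions $(t,a)$ with $\gamma(t)$ in square $i$. On region $i$ set $s(t)=s_i$, where $s_1,\dots,s_M$ are independent uniform signs. Define the affine functions
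$$\Delta_i(Y)=Y_4-2\langle p_i,(Y_2,Y_3)\rangle+\|p_i\|^2,$$
$$g_i(Y)=\Delta_i(Y)+20(Y_1+t_i),\qquad f(Y)=Y_5-5\rho Y_6.$$
For the action $(t,a)$ we have $\Delta_i=\|\gamma(t)-p_i\|^2$, which is at least $1/(4M)$ outside region $i$. For $\circ$ we have $\Delta_i\in[1,3]$.

The functions $x\mapsto g_i(3x)/63$ and $x\mapsto f(3x)/5$ are 1-Lipschitz. At the fallback action their values are at most $-17/63$ and $-\rho$. Any sequence of them therefore has Slater margin $\rho$.

Split the first $Mn$ episodes into $M$ stages of length $n$. In each episode of stage $i$, an independent fair coin selects $g_i(3x)/63$ or $f(3x)/5$ as the constraint. The sequence $\mathcal S_i$ follows these rules through stage $i$ and keeps the rule of stage $i$ afterwards. All coins are tossed in advance. Expectations below are taken under $\mathcal S_M$ and include the signs and coins.

**Step 1: the agent must follow the regions.** For $j\le i$, inequality (7) shows that the action $(t_i,s_i)$ has
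$$g_j=\|p_i-p_j\|^2-20(t_i-t_j)\le0.$$
It also has $\mathbb Ef=0$. Hence $V^*\ge-t_i/3$ under $\mathcal S_i$.

The interactions under $\mathcal S_i$ and $\mathcal S_M$ have the same law through stage $i$. Write $\bar Y_k=3q_k$. All terms of the strong regret are nonnegative, so the guarantee under $\mathcal S_i$ gives
$$\mathbb E\sum_{k\in\text{stage }i}[-t_i-\bar Y_{k,1}]^+\le3B\qquad\text{for every }i.$$
Let $i(k)$ be the stage of episode $k$. The coin of that episode is independent of $\pi_k$, so the violation guarantee gives
$$\mathbb E\sum_{k\le Mn}[g_{i(k)}(\bar Y_k)]^+\le126\Gamma,\qquad \mathbb E\sum_{k\le Mn}[f(\bar Y_k)]^+\le10\Gamma.\tag{8}$$
Since $\Delta_i=g_i+20(-t_i-Y_1)$, we obtain
$$\mathbb E\sum_{k\le Mn}\Delta_{i(k)}(\bar Y_k)\le Z:=126\Gamma+60MB.$$

Among the first $Mn$ plays, let $N_\circ$ count the fallback plays. Let $N_{\rm off}$ count the plays outside the current stage's region, fallback included. The lower bounds on $\Delta_i$ yield
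$$\mathbb EN_\circ\le Z,\qquad \mathbb EN_{\rm off}\le4MZ.\tag{9}$$

**Step 2: following causes bad plays.** Fix $i$ and condition on the other signs. Stop the interaction after the $n$-th play in region $i$ or after episode $Mn$, whichever comes first. Let $\mathbb P_\pm$ be the law of the stopped history given $s_i=\pm1$.

The relative entropy between signs of means $0$ and $\eta$ is at most $\eta^2$ in either direction. By the chain rule and Pinsker's inequality,
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{n\eta^2/2}\le1/4.$$
Let $n_i^\pm$ count the plays in region $i$ with $a=\pm1$ in the stopped history. Among these plays, the expected excess of good over bad is
$$\tfrac12(\mathbb E_+-\mathbb E_-)(n_i^+-n_i^-)\le n\,\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le n/4.$$
So the expected number of bad plays in region $i$ is at least $\frac12(\mathbb E[n_i^++n_i^-]-n/4)$.

The count $n_i^++n_i^-$ is at least the number of plays in region $i$ during stage $i$. Summing over $i$, the number $N_{\rm bad}$ of bad plays in the first $Mn$ episodes satisfies
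$$\mathbb EN_{\rm bad}\ge\tfrac12\big(\tfrac34Mn-\mathbb EN_{\rm off}\big).\tag{10}$$

**Step 3: a dichotomy.** If $\mathbb EN_{\rm off}>Mn/2$, then (9) gives $16MZ>K$. Otherwise (10) gives $\eta\,\mathbb EN_{\rm bad}\ge M\sqrt n/32\ge\sqrt{MK}/46$. In that case we use
$$\mathbb E\sum_{k\le Mn}f(\bar Y_k)=\eta\,\mathbb EN_{\rm bad}-5\rho\,\mathbb EN_\circ.$$
Together with (8) and (9), this yields $\sqrt{MK}/46\le10\Gamma+5\rho Z\le136\Gamma+300\rho MB$.

Thus there is an absolute constant $c\in(0,1)$ such that every perfect square $M\le K$ satisfies
$$M\Gamma+M^2B\ge cK\qquad\text{or}\qquad\Gamma+\rho MB\ge c\sqrt{MK}.\tag{11}$$

**Step 4: choosing $M$.** For every $M_0\ge1$, the interval $[M_0/4,M_0]$ contains a positive perfect square $M$.

First take $M_0=\min\{K^{1/5},1/\rho\}$. The two alternatives in (11) give $\max\{B,\Gamma\}\ge cK^{3/5}/2$ and $\max\{B,\Gamma\}\ge c\sqrt{M_0K}/4$, respectively. This proves the first claim.

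For the second claim take
$$M_0=\min\Big\{\sqrt{\frac{cK}{2B}},\ \frac{c^2K}{4\rho^2B^2}\Big\},$$
which is at least $1$ when $c_0\le c/2$. Then $M^2B\le cK/2$ and $\rho MB\le c\sqrt{MK}/2$, so (11) gives $\Gamma\ge\frac c2\min\{K/M,\sqrt{MK}\}$. Since $B\ge\sqrt K$, we have $M\le K^{1/4}$, and the minimum is $\sqrt{MK}$. Hence $\Gamma\ge\frac c4\sqrt{M_0K}$, which is the claim for small enough $c_0$. ∎

## 6 Conclusion

An unconstrained learner with forecasts suffices for $\tilde O(\sqrt K)$ regret and strong violation under anytime adversarial constraints. For strong regret the adversary has a polynomial price, and we determined it as a function of $K$ and the Slater margin. We have not optimized the dependence on $D$ and $C$. Our upper bounds use mixture policies and stationary rewards, and they need the value and a subgradient of each constraint after its episode.

## Appendix A. Estimation Related Lemmas

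Throughout the appendices, $e_t=\|y_t-q^{\hat\pi_t}\|$.

### A.1 Proof of Lemma 3.2

(a) Forecast the average of the features from earlier executions of the requested policy, or $0$ if there are none. An average of $j$ independent copies of $X\in\mathbb B$ is farther than $x$ from its mean with probability at most $2e^{-jx^2/8}$ (Pinelis, 1994).

Apply this conditionally on the history at each policy's first use, and take a union bound over at most $K^2$ pairs of policy and $j$. With probability at least $1-\delta/(2K)$, every forecast based on $j\ge1$ samples has squared error at most $8\ln(4K^3/\delta)/j$. Summing gives $O(\iota^2)$ per policy.

(b) Let $y_t$ be the average of the vectors $f(\hat\pi_t)$, $f\in\mathcal F$, with weights proportional to $\exp(-\frac18\sum_{s<t}\|f(\hat\pi_s)-X_s\|^2)$. Squared loss is $\frac18$-exp-concave on $\mathbb B$. So the cumulative loss of $y_t$ exceeds that of any $f$ by at most $8\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

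The loss of the approximating $f$ exceeds that of $q^{\hat\pi_t}$ by at most $4/K$ per step. Expanding squares gives
$$\sum_te_t^2\le2\sum_t\langle y_t-q^{\hat\pi_t},X_t-q^{\hat\pi_t}\rangle+8\ln|\mathcal F|+4.$$
By Hoeffding's lemma, the $t$-th inner product is conditionally sub-Gaussian with variance proxy $e_t^2$. Use the exponential supermartingale with parameter $1/2$. With probability at least $1-\delta/(2K)$, the inner products sum to at most $\frac14\sum_te_t^2+2\ln(2K/\delta)$. Rearranging proves the claim. ∎

### A.2 Proof of Lemma 5.7

At most $K$ copies of the base learner are used. When a copy starts, generate its entire $K$-step run in advance, hidden from everyone. Reveal its $t$-th trajectory when the leading term of step $t$ is drawn. This does not change the law of the interaction. Conditionally on the past at its start, each run violates (1) with probability at most $\delta/K$.

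At most $K$ steps are used. Conditionally on its start, a step lasts more than $\lceil m_t\ln(K/\delta)\rceil$ episodes with probability at most $\delta/K$. Since $m_t\ge1$, this threshold is at most $m_t\iota$. A union bound finishes the proof. ∎

## Appendix B. Key Lemma Proofs

### B.1 Proof of Lemma 5.8

For a finite measure $\nu$ on policies, let $\mathrm{dev}(\nu)=\int(q^\pi-z)\,d\nu(\pi)$. By (1) and Cauchy–Schwarz, each phase has $\sum_{s\le t}e_s\le\sqrt{Ct}$. Hence every bundle satisfies $\|\mathrm{dev}(\sigma_j)-v_j\|\le b_j$, and (2) gives
$$\|\mathrm{dev}(\nu_t)\|\le\kappa_t+e_t.\tag{12}$$

*Separation.* We have
$$-\langle c,u_s\rangle=\big(\langle c,z\rangle-\mathrm{opt}(c)\big)+\big(\mathrm{opt}(c)-\langle c,q^{\hat\pi_s}\rangle\big)+\langle c,q^{\hat\pi_s}-y_s\rangle.$$
The middle term is nonnegative and $\|c\|\le1$. By (1),
$$\sum_{s\le t}[-\langle c,u_s\rangle]^+\le t\,[\langle c,z\rangle-\mathrm{opt}(c)]^++2\sqrt{Ct}.$$
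If line 3 returns, then $\langle c,z\rangle-\mathrm{opt}(c)>\sqrt{C/t}\ge1/K$.

*Number of phases.* Let
$$\mathcal W=\{w\in\mathbb B:\langle w,v_j\rangle\le b_j\text{ for all stored bundles }j\}.$$
We claim that $\mathcal W\subseteq E$ at all times. A cut with $\|c\|>1$ preserves this, because $\langle c,w-c\rangle<0$ on $\mathbb B$.

Now suppose line 4 creates $(\sigma,v,b)$. Summing $[\langle p,u_s\rangle]^+$ over the $2D$ signed columns $p$ gives $\|P^\top u_s\|_1\ge\|P^\top u_s\|$. The chosen column therefore satisfies
$$\|P^\top v\|\ge\langle p,v\rangle\ge16D^2b/(2D)=8Db.$$
Line 3 did not return, so $-\langle c,v\rangle\le3b$. Every $w$ with $\langle w,v\rangle\le b$ thus has
$$\langle v,w-c\rangle\le4b\le\|P^\top v\|/(2D).$$
Fact 4.1 proves the claim.

Since $\|v_j\|\le3K$ and $b_j\ge1$, the set $\mathcal W$ contains $\mathbb B/(3K)$. Comparing volumes, there are at most $8D(D+1)\ln(3K)\le L-1$ cuts. Hence there are at most $L$ phases.

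*Cost of offsetting.* Write the norm in (2) as a maximum over $\mathbb B$ and apply the minimax theorem:
$$\kappa_t=\max_{w\in\mathbb B}\ \inf_{\lambda\ge0}\Big\{-\langle w,u_t\rangle+\sum_j\lambda_j\big(b_j-\langle w,v_j\rangle\big)\Big\}=\max_{w\in\mathcal W}\langle w,-u_t\rangle.$$
The minimum in (2) is attained because every $b_j\ge1$. From $\mathcal W\subseteq E$ we get
$$\kappa_t\le-\langle c,u_t\rangle+\|P^\top u_t\|.$$
Taking $\lambda=0$ also gives $\kappa_t\le3$.

If step $t$ is reached, neither test fired at step $t-1$. Therefore
$$\sum_{s\le t}(\kappa_s+e_s)\le(3+16D^2)\sqrt{C(t-1)}+3+\sqrt{Ct}\le G\sqrt t.\tag{13}$$

*Squared error.* Put $\beta_t=\kappa_t/(G\sqrt t)\le1$. By (12) and (13), $\|\mathrm{dev}(\tilde\nu_t)\|\le2\kappa_t+e_t$. Every $\nu_s$ has mass at least one, so
$$m_t\ge1+\beta_t(t-1)\ge\max\{1,\ \kappa_t\sqrt t/G\}.$$
Step $t$ lasts at most $m_t\iota$ episodes, each with $\|q_k-z\|\le(2\kappa_t+e_t)/m_t$. Its total squared error is at most
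$$\iota\,\frac{(2\kappa_t+e_t)^2}{m_t}\le\iota\Big(\frac{8G\kappa_t}{\sqrt t}+2e_t^2\Big).$$
Summation by parts and (13) give
$$\sum_t\frac{\kappa_t}{\sqrt t}\le G\sum_{t\le K}\frac{\sqrt t-\sqrt{t-1}}{\sqrt t}\le G\sum_{t\le K}\frac1t\le G\iota.$$
A phase therefore contributes at most $\iota(8G^2\iota+2C)\le9G^2\iota^2$. Multiplying by $L$ proves the lemma. ∎

### B.2 Proof of Lemma 5.9

(a) Suppose such a $q$ exists, and let $x\in q+\mathbb B/K$. Then $\|x\|\le2$, $r(x)\ge\theta-1/K$, and $d_k(x)\le-\tau+1/K$ for all $k$. Also $\langle c,x\rangle\le\mathrm{opt}(c)+1/K$ for all $c\in\mathbb B$.

By convexity and Lemma 5.8, every vector $v$ chosen by Algorithm 2 satisfies $\langle v,x-z\rangle<0$. So $v\ne0$, and $F$ always contains $q+\mathbb B/K$. After $L$ cuts, however, the volume of $F$ would be at most $(2/(3K))^D\mathrm{vol}(\mathbb B)$, which is too small. Hence the call is not refuted.

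(b) Let $z_k$ be the target in episode $k$. Let $I_k$ indicate that $d_k(z_k)>-\tau+1/K$, and set
$$\zeta_k=\|q_k-z_k\|+1/K+3I_k.$$
The Lipschitz property gives the reward inequality, and also the cost inequality when $I_k=0$. When $I_k=1$, the existence of a feasible point in $\mathbb B$ gives $d_k(q_k)\le2\le\zeta_k-\tau$.

The call runs at most $L$ trackers, and each has at most one episode with $I_k=1$. By Lemma 5.8,
$$\sum_k\zeta_k^2\le3\big(9L^2G^2\iota^2+1+9L\big)\le\Lambda.\qquad∎$$

## Appendix C. Remaining Proofs

### C.1 Proof of Proposition 5.4

Run Schedule I as an inner process, with its own episodes $j=1,2,\dots$ and policies $\pi_j$. Execute $\pi_1$ unchanged, at cost $O(1)$. Now suppose inner episode $j$ belongs to a call that began after $n\ge1$ inner episodes, so that $j\le2n+1\le3n$. Execute
$$\tfrac12\pi_j+\tfrac1{2n}\sum_{i\le n}\pi_i,$$
and advance the inner process only when the first half is drawn. For the analysis, continue the inner process to $K$ inner episodes. Its good event has probability at least $1-2\delta$. Except with a further probability $\delta$, every inner episode takes at most $2\iota$ real episodes.

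By (4), $\frac1n\sum_{i\le n}(\theta_i-U)\ge(\Phi-3)/n$, while $\theta_j-U\ge-\Phi/(2n)$. The average level of the executed mixture is therefore at least $V^*-3/n$.

Apply Lemma 5.9(b), the concavity of $r$, and the convexity of the fixed function $d$. The strong regret and the violation of this real episode are each at most
$$\zeta_j+\frac1n\sum_{i\le n}\zeta_i+\frac3n\le\zeta_j+4\sqrt{3J\Lambda/j}.$$
Sum over $j\le K$, multiply by $2\iota$, and use (3) with $J=O(\log K)$. ∎

### C.2 Proof of Corollary 5.5

(a) Apply Lemma 3.2(b) to the maps $\pi\mapsto q^\pi$ of the models in $\mathcal M$. Then apply Theorem 5.1.

(b) Liu et al. (2022) treat these POMDPs with any known rewards $r_h(o_h)\in[0,1]$. They show that, with probability $1-\delta'$, optimistic maximum likelihood has regret at most $\mathrm{poly}(S,A,O,H,1/\alpha,\log(K/\delta'))\sqrt n$ for all $n\le K$. Each $\langle w,X\rangle$ is an increasing affine transform of such a return, which gives the first inequality in (1).

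For the second, round the initial distribution and every transition and emission distribution to $\ell_1$-accuracy $1/(2HK)$. This changes the trajectory law of any policy by at most $1/K$ in $\ell_1$, and hence changes $q^\pi$ by at most $1/K$. The rounded models give a set $\mathcal F$ with $\ln|\mathcal F|=\tilde O(H(S^2A+SO))$. Lemma 3.2(b) and Theorem 5.1 complete the proof. ∎

## Appendix D. Useful Facts

**Proof of Fact 4.1.** After an affine change of variables, $E=\mathbb B$ and the cut is $x_1\le1/(2D)$. Let $a=1/(2D+2)$ and $s^2=(D^2-\frac14)/(D^2-1)$. Take the ellipsoid with center $(-a,0,\dots,0)$, first semi-axis $1-a$, and all other semi-axes $s$.

The function
$$x_1\mapsto\frac{(x_1+a)^2}{(1-a)^2}+\frac{1-x_1^2}{s^2}$$
is convex and equals $1$ at $x_1=-1$ and at $x_1=1/(2D)$. This proves containment. The volume ratio is
$$(1-a)s^{D-1}\le\exp\Big(-\frac1{2(D+1)}+\frac3{8(D+1)}\Big)=e^{-1/(8D+8)}.\qquad∎$$

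**Proof of (7).** Hilbert's curve maps each interval $[j4^{-l},(j+1)4^{-l}]$ onto a square of side $2^{-l}$, and consecutive squares share an edge (Sagan, 1994). If $4^{-l-1}<|t-t'|\le4^{-l}$, the two images lie in one such square or in two consecutive ones. Their squared distance is at most $5\cdot4^{-l}\le20|t-t'|$. ∎
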